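# Recovering the Selection Bias of Subsets from Persistence Matching Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence matching diagram of a subset $X$ of a dataset $Z$ was proposed as a topological indicator of the quality of $X$ as a training set. We determine what it measures for large samples. Let $Z$ be an independent sample with density $f$ on a $d$-dimensional submanifold of Euclidean space, and let each point $z$ enter $X$ independently with probability $p(z)$. We prove that the rescaled 0-dimensional matching diagram converges almost surely. If $f$ is bounded away from zero where it is positive, then the limit determines, and is determined by, the joint law of $f(z)$ and $p(z)$, for any measurable $p$. The same holds for arbitrary densities within the class of finitely valued $p$, and without restrictions when $d=1$. In these cases the limit determines every Csiszár divergence between the training and data distributions, and the worst test error compatible with a given training error. For $d\ge2$, we also show that the limiting barcodes of $X$, of $Z$, and of the image and cokernel of the induced morphism do not jointly determine the total variation distance.

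## 1. Introduction

A training set is often a biased selection from the available data. A model that fits it well may then fail on the remaining points, and one would like to measure this risk before training. With this aim, Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz [1] associated a *persistence matching diagram* $D(X,Z)$ to a pair $X\subseteq Z$, building on the block functions of [2]. The diagram is computed from minimum spanning trees, it bounds the Hausdorff distance between $X$ and $Z$, and it is stable [3]. Its link with the performance of classifiers, however, is supported in [1] by experiments.

Other topological descriptors of pairs include kernel, image and cokernel persistence [4], chromatic persistence [5] and cross-persistence diagrams, whose expectations are studied in [6]. All of them discard the coordinates of the data, so it is natural to ask how much statistical information is left.

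For a single sample, limit theorems for persistence diagrams and Betti numbers are available [7, 8]. Vishwanath, Fukumizu, Kuriki and Sriperumbudur [9] observed that these limits depend on the density $f$ only through the law of $f(z)$. Fleckenstein and Hellmer [10] proved a converse for bounded densities: the limiting Euler characteristic curve of the Čech complex determines that law. Their proof relies on a closed formula for the curve.

For two samples, the closest result concerns the Friedman–Rafsky statistic [11], which counts the edges joining $X$ to $Z\setminus X$ in the minimum spanning tree of $Z$. Henze and Penrose [12] found its limit, which in our notation is the single number $2\,\mathbb E[p(z)(1-p(z))]$. This number gives upper and lower bounds for classification errors [13].

In this paper we show that the matching diagram recovers the entire joint law of $f(z)$ and $p(z)$, and that its limit contains nothing else. The recovery holds if the density is bounded away from zero, if the selection rules take finitely many values, or if $d=1$. Hence the diagram determines the exact worst-case test error and the exact Bayes error. These quantities can also be estimated from the coordinates of the points. What is new is that they survive the passage to the diagram.

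For $d\ge2$ the limit is a mixture of cluster densities of a two-type continuum percolation model, for which no closed formula is known. At high intensity most finite clusters are single points [14, 15], and these contribute a Laplace transform. This does not yet give uniqueness, because the leading terms of two mixtures can cancel far below the size of the corrections. We control the corrections by derivatives of the *difference* of the two Laplace transforms, at a point where a weighted version of that difference is almost maximal.

Section 2 recalls matching diagrams and introduces the sampling model. Section 3 contains the limit theorem, the main result (Theorem 3.2) and the comparison with barcodes. Section 4 gives a consistent estimator and the consequences for learning. Section 5 discusses what remains open. The longer proofs are in Appendix A.

## 2. Matching diagrams of randomly selected subsets

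### 2.1. Background

Let $X\subseteq Z$ be finite subsets of $\mathbb R^N$, with $Z\neq\emptyset$. The graph $\mathrm{VR}_r(Z)$ joins the points of $Z$ at distance at most $r$. Write $V=\mathrm{PH}_0(X)$ and $U=\mathrm{PH}_0(Z)$ for the 0-dimensional persistent homologies over $\mathbb Z_2$. The space $U_0$ has basis $Z$ and contains $V_0$.

Let $\ker^+_b(U)$, respectively $\ker_b^-(U)$, be the span of the vectors $[x]+[y]$ with $x,y\in Z$ and $|x-y|\le b$, respectively $|x-y|<b$. Define $\ker_a^\pm(V)$ in the same way from $X$. The block function of [1] is

$$
\mathcal M_X^Z(a,b)=\dim\frac{\ker_a^+(V)\cap\ker_b^+(U)}{\ker_a^-(V)\cap\ker_b^+(U)+\ker_a^+(V)\cap\ker_b^-(U)} .
$$

The *matching diagram* $D(X,Z)$ contains $(a,b)$ with multiplicity $\mathcal M_X^Z(a,b)$. It also contains $(\infty,b)$ with multiplicity $\dim(\ker_b^+(U)/\ker_b^-(U))-\sum_a\mathcal M_X^Z(a,b)$. It has $\#Z-1$ points, all with $0<b\le a$.

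For $a,b>0$, put

$$
E_{a,b}=(a,\infty]\times(b,\infty],\qquad G_{a,b}=\mathrm{VR}_a(X)\cup\mathrm{VR}_b(Z).
$$

The following lemma is a cumulative form of the geometric description in [3, Section 3]. Here $\beta_0$ denotes the number of connected components.

**Lemma 2.1.** *The diagram $D(X,Z)$ has $\beta_0(G_{a,b})-1$ points in $E_{a,b}$.*

*Proof.* Let $\widetilde U_0$ be the span of all the vectors $[x]+[y]$ with $x,y\in Z$. The spaces $\ker_b^+(U)$ form a flag in $\widetilde U_0$. So do the spaces $\ker_a^+(V)$, completed by $\widetilde U_0$ at $a=\infty$. Any two flags have a common adapted basis. By the formulas above, $D(X,Z)$ lists the pairs of values at which the basis vectors enter the two flags.

The number of points in $E_{a,b}$ is therefore the codimension of $\ker_a^+(V)+\ker_b^+(U)$ in $\widetilde U_0$. This subspace is spanned by the boundaries of the edges of $G_{a,b}$, so it has dimension $\#Z-\beta_0(G_{a,b})$. ∎

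### 2.2. Sampling models and their profiles

A *model of dimension $d\geq1$* consists of:

- an embedded $d$-dimensional $C^1$ submanifold $M\subseteq\mathbb R^N$;
- a probability measure $P$ on $M$, with density $f$ with respect to volume;
- a measurable *selection rule* $p\colon M\to[0,1]$.

Let $z_1,z_2,\dots$ be independent with law $P$, and select each $z_i$ independently with probability $p(z_i)$. Put $Z_n=\{z_1,\dots,z_n\}$, and let $X_n$ be its set of selected points. We study the rescaled diagram

$$
\mu_n=\frac1n\sum_{(a,b)\in D(X_n,Z_n)}\delta_{(n^{1/d}a,\;n^{1/d}b)} .
$$

**Definition 2.2.** The *profile* of a model is the law $\Pi$ of $(f(z_1),p(z_1))$ on $\Omega=(0,\infty)\times[0,1]$. We denote points of $\Omega$ by $(\lambda,q)$, and put $\bar p=\int q\,d\Pi$.

Every probability measure $\Pi$ on $\Omega$ is the profile of a model on $\mathbb R^d$. Indeed, on each band $2^k\le\lambda<2^{k+1}$ the measure $\lambda^{-1}\Pi$ is finite. It is thus the image of Lebesgue measure on a cube under a Borel map $(f,p)$. Place these cubes disjointly and set $f=p=0$ elsewhere.

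**Example 2.3.** Let $M=(0,1)^d$, with $f=2/3$ on the left half and $f=4/3$ on the right half. Compare the unbiased rule $p\equiv1/2$ with the rule $p'$ equal to $1$ on the left and $1/4$ on the right. The functions $pf$ and $p'f$ are mirror images. Hence the barcode of $X_n$ has the same distribution under both rules, and so does that of $Z_n$. The profiles are different.

### 2.3. The local Poisson model

Take a Poisson process of intensity $\lambda$ on $\mathbb R^d$, add the origin, and select each point independently with probability $q$. Let $C$ be the component of the origin in the corresponding graph $G_{a,b}$. With $1/\infty=0$, define

$$
\kappa_{a,b}(\lambda,q)=\mathbb E\Big[\frac1{\#C}\Big],\qquad
\phi_{a,b}(\lambda,q)=\mathbb E\Big[\frac{\mathbf 1\{C\text{ contains a selected point}\}}{\#C}\Big].
$$

We use four elementary properties.

- **(P1)** $\kappa_{a,b}(\lambda,q)$ is continuous in $(a,b)$, and it is continuous in $(\lambda,q)$.
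- **(P2)** $\kappa_{a,b}(\lambda,q)=\kappa_{\lambda^{1/d}a,\lambda^{1/d}b}(1,q)$, and likewise for $\phi$.
- **(P3)** $\kappa_{a,b}\le\kappa_{b,b}$. The latter does not depend on $q$. It tends to $1$ as $\lambda b^d\to0$ and to $0$ as $\lambda b^d\to\infty$.
- **(P4)** $\phi_{a,b}=\kappa_{a,b}-\lim_{a'\to\infty}\kappa_{a',b}$.

For (P1), approximate $1/\#C$ within $1/K$ by the truncated score $\max\{1/\#C,1/K\}$. This score depends only on the points within distance $K\max\{a,b\}$ of the origin. Their law is continuous in $(\lambda,q)$ in total variation, and almost surely none of their distances equals $a$ or $b$.

Properties (P2) and (P3) follow from scaling and monotonicity. For (P4), a component without selected points does not depend on $a$, whereas the size of any other component tends almost surely to infinity with $a$.

## 3. Limiting matching diagrams and selection bias

The following law of large numbers is proved by the usual local method for counting components; compare [16, Chapter 13].

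**Theorem 3.1.** *For every model, $\mu_n$ almost surely converges weakly on $[0,\infty]^2$ to a probability measure $\mu_\Pi$. This measure depends only on $d$ and $\Pi$, and is concentrated on $\{0<b\le a,\ b<\infty\}$. For all $a,b>0$,*

$$
\mu_\Pi(E_{a,b})=\int\kappa_{a,b}\,d\Pi,\qquad
\mu_\Pi\big((a,\infty)\times(b,\infty)\big)=\int\phi_{a,b}\,d\Pi. \tag{1}
$$

*Proof.* Fix $a,b>0$, and let $G$ be the graph $G_{n^{-1/d}a,\,n^{-1/d}b}$ of the pair $X_n\subseteq Z_n$. Then $\mathbb E\beta_0(G)/n=\mathbb E[1/\#C(z_1)]$, where $C(z_1)$ is the component of $z_1$.

For $P$-almost every $z$, we have $f(z)>0$ and $z$ is a Lebesgue point of $f$ and $pf$. Condition on $z_1=z$ and consider the points $n^{1/d}(z_i-z)$ for $2\le i\le n$. The intensities of the selected and unselected points converge vaguely to $f(z)p(z)$ and $f(z)(1-p(z))$ times Lebesgue measure on the tangent space. The marked process therefore converges in law to the Poisson model.

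The truncated scores are almost surely continuous at the limit. Dominated convergence, followed by $K\to\infty$, gives $\mathbb E\beta_0(G)/n\to\int\kappa_{a,b}\,d\Pi$.

A ball of radius $r$ in $\mathbb R^N$ contains at most $3^N$ points at mutual distances greater than $r$. Applying this to the two kinds of edges, we see that deleting or inserting a marked point changes $\beta_0(G)$ by at most $2\cdot3^N$. The bounded differences inequality [17], the Borel–Cantelli lemma and Lemma 2.1 now give $\mu_n(E_{a,b})\to\int\kappa_{a,b}\,d\Pi$ almost surely, simultaneously for all rational $a,b>0$.

By monotonicity and (P1), every subsequential limit of $\mu_n$ satisfies the first identity in (1). By (P3) it is concentrated on the stated set, so this identity determines it. The second identity follows from (P4). ∎

### 3.1. Recovering the profile from the diagram

We can now state the main result.

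**Theorem 3.2.** *Let $\Pi$ and $\Pi'$ be the profiles of two models of the same dimension $d$. Suppose that one of the following holds:*

- *(a) in the first model, $f(z_1)\ge c$ almost surely for some $c>0$;*
- *(b) both selection rules take finitely many values;*
- *(c) $d=1$.*

*Then $\mu_\Pi=\mu_{\Pi'}$ if and only if $\Pi=\Pi'$.*

Case (a) places no condition on the selection rules or on the second density. It includes every positive continuous density on a compact manifold. Case (b) covers selection by strata from an arbitrary density. Taking $p\equiv1$ in (b) shows that the limiting 0-dimensional barcode alone determines the law of $f(z_1)$, without the boundedness assumption of [10].

The theorem rests on the following uniqueness statement, which is proved in Appendix A.

**Proposition 3.3.** *Let $\nu$ be a finite signed measure on $(0,\infty)\times(0,1]$ such that $\int\phi_{a,b}\,d\nu=0$ whenever $0<b\le a\le 3b/2$. Then $\nu=0$ in each of the following cases:*

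- *(a) $\nu$ is concentrated on $\{\lambda\ge c\}$ for some $c>0$;*
- *(b) $\nu$ is concentrated on finitely many values of $q$;*
- *(c) $d=1$.*

*Proof of Theorem 3.2.* Equal profiles give equal limits by Theorem 3.1. Conversely, suppose that $\nu=\Pi-\Pi'$ annihilates every $\kappa_{a,b}$, and let $\bar\nu$ be its $\lambda$-marginal.

For $a\ge b$ and any $q$, we have $\phi_{a,b}(\lambda,1)=\kappa_{a,a}(\lambda,q)$. Proposition 3.3(b), applied to $\bar\nu\otimes\delta_1$, gives $\bar\nu=0$. In case (a), this shows that $\Pi'$ is also concentrated on $\{\lambda\ge c\}$.

By (P4), $\nu$ annihilates every $\phi_{a,b}$. Since $\phi_{a,b}(\lambda,0)=0$, so does the restriction of $\nu$ to $\{q>0\}$. This restriction vanishes by Proposition 3.3. Thus $\nu=\bar\nu\otimes\delta_0=0$. ∎

This argument applies equally to finite positive measures $\Pi,\Pi'$ of any total mass.

### 3.2. Comparison with barcodes

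The diagram contains four barcodes associated with the morphism $V\to U$; see [3]. All their intervals start at $0$, and their finite endpoints are read off as follows.

- The first coordinates of the points with $a<\infty$ give the barcode of $V$.
- The second coordinates of those points give the barcode of the image.
- The points with $a=\infty$ give the barcode of the cokernel.
- All the second coordinates together give the barcode of $U$.

By (1), $\mu_\Pi\{a<\infty\}=\bar p$, which is also the limit of $\mu_n\{a<\infty\}$. Hence the four rescaled barcodes converge to the corresponding marginals $\mu_\Pi^V$, $\mu_\Pi^{\rm im}$, $\mu_\Pi^{\rm cok}$ and $\mu_\Pi^U$.

Example 2.3 shows that $\mu^V_\Pi$ and $\mu^U_\Pi$ can miss a bias which, by Theorem 3.2, the matching diagram detects. Adding the other two barcodes is still not enough to recover the profile.

**Theorem 3.4.** *For every $d\ge2$ there are two models on $\mathbb R^d$, with finitely valued selection rules and $\bar p=1/2$, that have the same four limiting barcodes and the same value of $\int q^2\,d\Pi$, but different values of $\int|q-\frac12|\,d\Pi$.*

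The proof is in Appendix A.5. The densities constructed there need not be bounded away from zero.

The last integral is the total variation distance between the law of a selected point and $P$. The two models have the same Friedman–Rafsky limit. They also have the same limits for the three barcodes that define the Bauer–Lesnick induced matching [18]. By Theorem 3.2(b), their limiting matching diagrams differ. The difference lies entirely in the pairing made by the block function.

## 4. Estimation and applications

### 4.1. A consistent estimator

Fix $d$ and $c>0$, and enumerate the pairs $(a_j,b_j)$ of positive rationals. For a probability measure $\Xi$ on $\Omega_c=[c,\infty)\times[0,1]$, put

$$
\Delta_n(\Xi)=\sum_{j\ge1}2^{-j}\Big|\mu_n(E_{a_j,b_j})-\int\kappa_{a_j,b_j}\,d\Xi\Big| .
$$

This is weakly continuous in $\Xi$ by (P1). Fix a weakly dense sequence of probability measures on $\Omega_c$. Let $\widehat\Pi_n$ be its first member for which $\Delta_n$ is within $1/n$ of its infimum. It depends only on $d$, $c$ and the single diagram $D(X_n,Z_n)$.

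**Theorem 4.1.** *For every model of dimension $d$ with $f(z_1)\ge c$ almost surely, $\widehat\Pi_n\to\Pi$ weakly, almost surely.*

*Proof.* By the proof of Theorem 3.1, $\Delta_n(\Pi)\to0$ almost surely, and hence $\Delta_n(\widehat\Pi_n)\to0$. Let $\Pi^*$ be a vague subsequential limit of $\widehat\Pi_n$.

By (P1) and (P3), each $\kappa_{a,b}$ is continuous on $\Omega_c$ and vanishes at infinity. Thus $\int\kappa_{a,b}\,d\Pi^*=\int\kappa_{a,b}\,d\Pi$ for rational $a,b$, and then for all $a,b$ by (P1). The proof of Theorem 3.2 gives $\Pi^*=\Pi$. Finally, vague convergence to a probability measure implies weak convergence. ∎

**Remark 4.2.** On $M=(0,1)^d$, the lower bound can be enforced. Mix the data at random, in equal proportions, with uniform points that are never selected. The new model has density $(1+f)/2\ge1/2$ and rule $pf/(1+f)$. Its profile $\widetilde\Pi$ satisfies

$$
\int\psi\,d\Pi=\int\psi\Big(2\lambda-1,\ \min\Big\{1,\frac{2\lambda q}{2\lambda-1}\Big\}\Big)\frac{2\lambda-1}{\lambda}\,d\widetilde\Pi .
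$$

For bounded continuous $\psi$, the integrand extends to a bounded continuous function on $\Omega_{1/2}$. So the diagram of the augmented dataset gives a consistent estimator of $\Pi$ for *every* density and selection rule on the cube.

### 4.2. Divergences and errors

Suppose that $0<\bar p<1$. The training and test distributions are

$$
P_{\rm tr}=\frac{p}{\bar p}\,P,\qquad P_{\rm te}=\frac{1-p}{1-\bar p}\,P .
$$

A classifier that is wrong exactly on a set $A\subseteq M$ has population errors $P_{\rm tr}(A)$ and $P_{\rm te}(A)$. The best bound for the second in terms of the first, over all classifiers, is

$$
\mathrm{Err}(r)=\sup\{P_{\rm te}(A):P_{\rm tr}(A)\le r\},\qquad 0<r\le1 .
$$

**Corollary 4.3.** *Let $0<\bar p<1$. In each case of Theorem 3.2, two models with the same limiting diagram have the same values of:*

1. *every Csiszár divergence $\int\psi(dP_{\rm tr}/dP)\,dP$, with $\psi$ convex;*
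2. *$\mathrm{Err}(r)$, for every $r\in(0,1]$;*
3. *the Bayes error for predicting from $z$ whether $z$ is selected.*

*Under the hypothesis of Theorem 4.1, each has a strongly consistent estimator based on $D(X_n,Z_n)$, provided in item 1 that $\psi$ is continuous on $[0,\infty)$.*

*Proof.* The first and third quantities equal $\int\psi(q/\bar p)\,d\Pi$ and $\int\min\{q,1-q\}\,d\Pi$. For the second, put $h_s(q)=\frac{1-q}{1-\bar p}-\frac{sq}{\bar p}$. We claim that

$$
\mathrm{Err}(r)=\min_{0\le s\le1/r}\Big(sr+\int\max\{h_s(q),0\}\,d\Pi\Big).
$$

If $P_{\rm tr}(A)\le r$, then $P_{\rm te}(A)\le sr+\int_Ah_s(p)\,dP$ for every $s\geq0$. This gives one inequality.

Since $P$ has no atoms, the Neyman–Pearson construction gives $s\ge0$ and a set $A$ with $P_{\rm tr}(A)=r$ and $\{h_s(p)>0\}\subseteq A\subseteq\{h_s(p)\ge0\}$. Equality holds for this pair, and $sr\le P_{\rm te}(A)\le1$. This proves the claim.

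All three quantities are thus functions of $\Pi$. Under the stated conditions they are weakly continuous. Apply Theorems 3.2 and 4.1. ∎

Item 1 includes the Kullback–Leibler, Hellinger and total variation divergences. When $X$ is one class of a labelled dataset, item 3 is the optimal error for separating that class from the rest.

**Example 4.4.** In Example 2.3, the rule $p$ gives $\mathrm{Err}(r)=r$, while $p'$ gives $\mathrm{Err}(r)=\min\{3r,1\}$. The limiting matching diagram determines this factor of three, although the limiting barcodes of $X$ and $Z$ are the same for both rules.

## 5. Conclusion and future work

Under any of the hypotheses of Theorem 3.2, the limiting matching diagram is equivalent to the joint law of the density and the selection probability. This gives a precise meaning to its use in [1] as an indicator of data quality. It determines how far the test error can exceed the training error in the worst case, although it does not predict the error of a particular trained network.

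One case remains open: $d\ge2$, with a density that approaches zero and a rule that takes infinitely many values. Gaussian data with logistic selection is an example. Our consistency theorem also gives no rate, and we make no claim about the practical efficiency of the estimator. Since the inversion resembles that of a Laplace transform, we expect recovery of the full profile to be slow. It would be useful to know which of its functionals can be estimated quickly from the diagram.

## Appendix A. Proofs

In A.1–A.3 we assume $d\ge2$. All cases with $d=1$ are covered by A.4. We write $B(x,r)$ for a closed ball, $\omega$ for the volume of the unit ball in $\mathbb R^d$, and

$$
t=\omega b^d,\qquad v=\omega(a^d-b^d),\qquad g=\lambda q,\qquad \phi^{t,v}=\phi_{a,b}.
$$

In A.1–A.3 we use the Poisson model only for $0\le v\le t$, which implies $b\le a\le3b/2$.

### A.1. Three estimates

The first estimate is a version, for our graph, of the compression phenomenon of [14, 15].

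**Lemma A.1.** *For each $\delta\in(0,\frac12]$ there is $\gamma\in(0,\frac12]$ with the following property. Whenever $\lambda t$ exceeds a constant depending only on $d$ and $\delta$,*

$$
\mathbb P\big(\#C<\infty,\ C\not\subseteq B(0,\delta b)\big)\le e^{-(1+\gamma)\lambda t},\qquad
\mathbb P(\#C<\infty)\le2e^{-3\lambda t/4},
$$

*for all $q\in[0,1]$ and $0\le v\le t$.*

*Proof.* Rescale so that $b=1$ and $t=\omega$. Every point of the process within distance $1$ of $C$ belongs to $C$, and all edges have length at most $3/2$. Put $c_0=(4\sqrt d)^{-d}$, and fix an integer $K\ge3\omega/c_0$.

*Large components.* Suppose that $\operatorname{diam}C\in[k,k+1)$ for an integer $k\ge K$. The set $\bigcup_{x\in C}B(x,3/4)$ is compact and connected. Let $\Gamma$ be the boundary of the unbounded component of its complement. Then $\Gamma$ has diameter at least $k$. It is connected because $\mathbb R^d$ is unicoherent, that is, two closed connected sets covering $\mathbb R^d$ have connected intersection [16, Section 9.1].

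Each point of $\Gamma$ is at distance exactly $3/4$ from $C$. The ball of radius $1/4$ around it therefore contains no point of the process.

Tile $\mathbb R^d$ by closed cubes of diameter $1/4$, and hence of volume $c_0$. The cubes meeting $\Gamma$ are empty. They include a chain of $k$ distinct cubes in $B(0,k+2)$, with consecutive cubes touching. There are $O(k^d3^{dk})$ possible chains, each empty with probability at most $e^{-c_0\lambda k}$. Summing over $k\ge K$ gives $O(e^{-3\omega\lambda})$ for large $\lambda$.

*Intermediate components.* Suppose that $\delta<\operatorname{diam}C<K$, and let $x,y\in C$ realize the diameter. Then $C$ lies in the closed slab $\Sigma$ bounded by the hyperplanes through $x$ and $y$ orthogonal to $y-x$. Choose a unit vector $e\perp y-x$, measurably in $(x,y)$, and let $z\in C$ maximize $\langle\cdot,e\rangle$.

Consider the half of $B(x,1)$ beyond the hyperplane through $x$, the corresponding half of $B(y,1)$, and the set

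$$
\{w\in B(z,1)\cap\Sigma:\langle w-z,e\rangle>0\}.
$$

These three regions are disjoint, miss $C$, and lie within distance $1$ of $C$. Hence they are empty. The third contains an open box with one side of length $\delta/2$ and the others of length $1/(2\sqrt d)$. Their total volume is thus at least $\omega+c'\delta$, where $c'>0$ depends only on $d$.

The regions are determined by $(x,y,z)$, and the expected number of triples of points in $B(0,K)$, with repetitions allowed, is $O(\lambda^3)$. By the multivariate Mecke formula [19, Chapter 4], this case has probability $O(\lambda^3e^{-\lambda(\omega+c'\delta)})$.

Together, the two cases give the first bound. For the second, take $\delta=1/2$. If $C\subseteq B(0,b/2)$, then an annulus of volume at least $3t/4$ is empty. ∎

We next expand $\phi$ over the small components. Put $x_0=0$. For $x=(x_1,\dots,x_k)\in B(0,\delta b)^k$ and $\emptyset\ne S\subseteq\{0,\dots,k\}$, define

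$$
s(x)=\max_i\frac{|x_i|}{b},\qquad
T=\operatorname{vol}\bigcup_{i=0}^kB(x_i,b),\qquad
W=\operatorname{vol}\Big(\bigcup_{i\in S}B(x_i,a)\setminus\bigcup_{i=0}^kB(x_i,b)\Big).
$$

There are constants $c_1,c_2>0$, depending only on $d$, such that

$$
T\ge t+c_1t\,s(x),\qquad 0\le W\le v+c_2t\,s(x). \tag{2}
$$

For the first inequality, every line parallel to $x_i$ and within $b/2$ of the origin meets $B(x_i,b)\setminus B(0,b)$ in length $|x_i|$. For the second, $W\le\omega(a+bs(x))^d-t$ and $a+bs(x)\le2b$.

The points $x_0,\dots,x_k$ are mutually adjacent. Suppose that $S$ indexes the selected ones. They form a component exactly when the region of volume $T$ contains no other point and the region of volume $W$ contains no selected point. The Mecke formula gives

$$
\begin{aligned}
\phi^{t,v}(\lambda,q)={}&q\,e^{-\lambda t-gv}\\
&+\sum_{k\ge1}\frac1{(k+1)!}\sum_S\int_{B(0,\delta b)^k}q\,g^{\#S-1}(\lambda-g)^{k+1-\#S}\,e^{-\lambda T-gW}\,dx+\mathcal R .
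\end{aligned}\tag{3}
$$

All terms are nonnegative. By Lemma A.1, $\mathcal R\le e^{-(1+\gamma)\lambda t}$ for large $\lambda t$.

**Lemma A.2.** *Given $A,c>0$, there is $A'=A'(A,c,d)$ such that, for all $k\ge1$, $t>0$, $\eta\ge0$ and $\delta\in(0,\frac12]$,*

$$
\frac{A^k}{k!}\Big(1+\frac{\eta t}k\Big)^k\int_{B(0,\delta b)^k}e^{-ct\,s(x)}\,dx\le(A'\delta)^k+(A'\eta)^k .
$$

*Proof.* The set $\{s(x)\le s\}$ has volume $(s^dt)^k$. The integral therefore equals

$$
I=dk\,t^k\int_0^\delta s^{dk-1}e^{-cts}\,ds .
$$

Since $d\ge2$, we have $s^{dk-1}\le s^{2k-1}\le\delta^ks^{k-1}$ on $[0,\delta]$. These two bounds give

$$
I\le \frac{d\,(2k)!}{(c^2t)^{k}}\le d\,(k!)^2\Big(\frac4{c^2t}\Big)^k,\qquad I\le d\,k!\Big(\frac\delta c\Big)^k .
$$

Combine them with $(1+\eta t/k)^k\le2^k\big((\eta t)^k/k!+1\big)$. ∎

The last estimate is an inequality of Bernstein–Markov type. It is essential that the total variation norm enters only through its logarithm.

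**Lemma A.3.** *Let $\tau$ be a signed measure on $[0,3]^2$ with $\|\tau\|\le e^J$, where $J\ge0$. Suppose that*

$$
H(u,w)=\int e^{-\xi u-\zeta w}\,d\tau(\xi,\zeta)
$$

*satisfies $|H|\le1$ on $[0,\infty)^2$. Then every partial derivative of $H$ of order $k\ge1$ is bounded on $[0,\infty)^2$ by $e^{7k}(1+J/k)^k$.*

*Proof.* For $\alpha,\beta\in\mathbb R^2$, consider the entire function

$$
\Theta(z)=H\big((\alpha_1+z\beta_1)^2,(\alpha_2+z\beta_2)^2\big).
$$

It is bounded by $1$ on $\mathbb R$, and by $\exp(J+3|\beta|^2(\operatorname{Im}z)^2)$ everywhere. For $R\ge1$, the three lines theorem on the strip $0\le\operatorname{Im}z\le R$ gives

$$
\log|\Theta(\mathrm i)|\le J/R+3R|\beta|^2 .
$$

If a complex number $z'$ lies within distance $r$ of $[0,\infty)$, then $(\operatorname{Im}\sqrt{z'})^2=(|z'|-\operatorname{Re}z')/2\le r$. Hence $|H|\le e^{J/R+6Rr}$ on each polydisc of radius $r$ centred in $[0,\infty)^2$.

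By Cauchy's estimate, derivatives of order $k$ are at most $k^kr^{-k}e^{J/R+6Rr}$ in modulus. Take $R=1+J/k$ and $r=k/R$. ∎

### A.2. Proof of Proposition 3.3(a)

As in support theorems for Radon transforms [20], we argue at the edge of the support. Suppose that $\nu\ne0$. By (P2) and linearity, we may assume that $\|\nu\|\le1$ and that the essential infimum of $\lambda$ with respect to $|\nu|$ is $1$.

We fix constants in the following order.

- Put $\varepsilon=\min\{1,c_1/(2c_2)\}$.
- Take $A'$ from Lemma A.2, with $A=8e^7$ and $c=c_1/2$.
- Put $\delta=\min\{1/2,1/(20A')\}$, and take $\gamma$ from Lemma A.1.
- Put $\eta=\min\{\delta,\gamma/2,\varepsilon/2\}$.

Let $\sigma$ be the restriction of $q\,\nu$ to $\{\lambda\le2\}$, and define

$$
F(t,v)=\int e^{-(\lambda-1)t-(g+\varepsilon)v}\,d\sigma\qquad(t,v\ge0).
$$

Note that $|F(t,v)|\le e^{-\varepsilon v}$.

**Step 1: a lower bound.** We claim that there are $v_0\ge0$ and arbitrarily large $L$ with $|F(L,v_0)|\ge e^{-\eta L}$.

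Otherwise, $F(t,v_0)=O(e^{-\eta t})$ for each fixed $v_0\geq0$. For $\operatorname{Re}z<0$ we have

$$
\int\frac{e^{-(g+\varepsilon)v_0}}{\lambda-1-z}\,d\sigma=\int_0^\infty e^{zt}F(t,v_0)\,dt ,
$$

and the right side extends holomorphically to $\operatorname{Re}z<\eta$. By Stieltjes inversion, $\int_{\{\lambda\in I\}}e^{-gv_0}\,d\sigma=0$ for every Borel set $I\subseteq[1,1+\eta)$.

This holds for all $v_0\geq0$, and $(\lambda,g)$ determines $(\lambda,q)$. Uniqueness of Laplace transforms shows that $\sigma$ vanishes on $\{\lambda<1+\eta\}$. Since $q>0$, so does $\nu$. This contradicts the normalization.

**Step 2: an almost maximal point.** Take such an $L$, and put

$$
m=\sup\{|F(t,v)|:t\ge L,\ v\ge0\}.
$$

From now on, fix $t\ge L$ and $v\ge0$ with $|F(t,v)|\ge m/2$. Then $m\ge e^{-\eta L}\ge e^{-\eta t}$. Moreover $e^{-\varepsilon v}\ge\frac12e^{-\eta t}$, so $v\le t$ when $L$ is large. Thus both the hypothesis and the expansion (3) apply at $(t,v)$.

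We integrate (3) against $\nu$ over $\{\lambda\le2\}$. The first term contributes $e^{-t+\varepsilon v}F(t,v)$, whose modulus is at least

$$
\tfrac12\,m\,e^{-t+\varepsilon v}. \tag{4}
$$

**Step 3: the other small components.** Let $\tau$ be the image of $m^{-1}e^{-(\lambda-1)t}\sigma$ under the map $(\xi,\zeta)=(\lambda-1,g+\varepsilon)$. It is supported in $[0,3]^2$ and satisfies $\|\tau\|\le e^{\eta t}$. Its Laplace transform is $H(u,w)=F(t+u,w)/m$, which is bounded by $1$ on $[0,\infty)^2$. So Lemma A.3 applies with $J=\eta t$.

We have $g=\zeta-\varepsilon$ and $\lambda-g=\xi-\zeta+1+\varepsilon$. For $i+j=k$, the product $g^i(\lambda-g)^j$ is therefore a polynomial $Q(\xi,\zeta)$ of degree at most $k$, whose coefficients have absolute sum at most $4^k$. Furthermore,

$$
\int g^i(\lambda-g)^je^{-\lambda T-gW}\,d\sigma=m\,e^{-T+\varepsilon W}\,\big(Q(-\partial_u,-\partial_w)H\big)(T-t,W).
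$$

By (2), the point $(T-t,W)$ lies in $[0,\infty)^2$, and

$$
-T+\varepsilon W\le-t+\varepsilon v-\tfrac12c_1t\,s(x).
$$

The bound in Lemma A.3 increases with $k$. Hence the last integral has modulus at most

$$
m\,e^{-t+\varepsilon v}\,(4e^7)^k\Big(1+\frac{\eta t}k\Big)^ke^{-c_1t\,s(x)/2}.
$$

There are fewer than $2^{k+1}$ sets $S$, and $2^{k+1}/(k+1)!\le2^k/k!$. By Fubini's theorem and Lemma A.2, the series in (3) contributes, in modulus, at most

$$
m\,e^{-t+\varepsilon v}\sum_{k\ge1}2\cdot20^{-k}\le\tfrac14\,m\,e^{-t+\varepsilon v}. \tag{5}
$$

**Step 4: the remaining terms.** For large $L$, the remainder $\mathcal R$ contributes at most $e^{-(1+\gamma)t}$. By Lemma A.1, the integral of $\phi^{t,v}$ over $\{\lambda>2\}$ has modulus at most $2e^{-3t/2}$.

Since $\int\phi^{t,v}\,d\nu=0$, the estimates (4) and (5) give

$$
\tfrac14e^{-(1+\eta)t}\le\tfrac14\,m\,e^{-t+\varepsilon v}\le3e^{-(1+\gamma)t}.
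$$

But $\eta<\gamma$ and $t\ge L$, so this is impossible for large $L$. ∎

### A.3. Proof of Proposition 3.3(b)

Write $\nu=\sum_{r=1}^m\nu_r\otimes\delta_{q_r}$, with distinct $q_r>0$. Let $\mu_q$ denote the limiting diagram of the profile $\delta_{(1,q)}$.

For $\theta\in[0,1]$, let $\rho_{q,\theta}$ be the image of the restriction of $\mu_q$ to $\{a<\infty\}$ under the map

$$
(a,b)\longmapsto\min\{\omega a^d/(1+\theta),\ \omega b^d\}.
$$

By (1), $\rho_{q,\theta}((t,\infty))=\phi^{t,\theta t}(1,q)$. This tail decays exponentially by Lemma A.1. The Mellin transform $\hat\rho_{q,\theta}(s)=\int x^s\,d\rho_{q,\theta}(x)$ is thus continuous on $\operatorname{Re}s\ge0$ and holomorphic in the interior.

By (P2), the hypothesis says that the images of the measures $\rho_{q_r,\theta}\otimes\nu_r$ under $(x,\lambda)\mapsto x/\lambda$ sum to zero. Hence

$$
\sum_{r=1}^m\hat\rho_{q_r,\theta}(\mathrm iy)\int\lambda^{-\mathrm iy}\,d\nu_r(\lambda)=0\qquad(y\in\mathbb R,\ \theta\in[0,1]). \tag{6}
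$$

Apply (3) with $\lambda=1$, and bound its series using (2) and Lemma A.2 with $A=2$, $c=c_1$ and $\eta=0$. Since $\delta$ can be arbitrarily small, we obtain

$$
\phi^{t,\theta t}(1,q)=qe^{-(1+q\theta)t}+o(e^{-t})\qquad(t\to\infty),
$$

uniformly in $\theta$. Consequently, as the real number $s$ tends to infinity,

$$
\hat\rho_{q,\theta}(s)=s\int_0^\infty t^{s-1}\phi^{t,\theta t}(1,q)\,dt=\Gamma(s+1)\big(q(1+q\theta)^{-s}+o(1)\big),
$$

again uniformly in $\theta$. The matrix $\big(\hat\rho_{q_r,j/s}(s)/\Gamma(s+1)\big)_{1\le j,r\le m}$ therefore tends to $(q_re^{-jq_r})_{j,r}$. This is an invertible matrix of Vandermonde type.

Fix a sufficiently large $s_0$ and put $\theta_j=j/s_0$. The function $s\mapsto\det(\hat\rho_{q_r,\theta_j}(s))$ is nonzero at $s_0$. By Schwarz reflection, it cannot vanish on an interval of the imaginary axis.

It follows from (6) that $\int\lambda^{-\mathrm iy}\,d\nu_r=0$ for all $r$ and a dense set of $y$. By continuity and uniqueness of Fourier transforms, every $\nu_r$ is zero. ∎

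### A.4. Proof of Proposition 3.3(c)

On the line, all components are almost surely finite. Count those containing a selected point by their rightmost selected point. By stationarity, $\phi_{a,b}/q$ is the probability that the origin, given that it is selected, is the rightmost selected point of its component.

Let $x$ be the distance to the next selected point on the right. It is exponential with rate $g$, and the unselected points form an independent Poisson process of intensity $h=\lambda-g$. The origin is the rightmost selected point exactly when $x>a$ and the unselected points leave a gap longer than $b$ in $[0,x]$.

If $b\le x\le2b$, there is at most one such gap. Its probability therefore equals the expected number of such gaps, which is $e^{-hb}(1+h(x-b))$. For $b\le a\le a'\le3b/2$, we obtain

$$
\phi_{a,b}-\phi_{a',b}=\int_a^{a'}qg\,e^{-gx-hb}\big(1+h(x-b)\big)\,dx .
$$

The function $\Lambda(x,b)=\int qg\,e^{-gx-hb}\,d\nu$ is real analytic on $(0,\infty)^2$. The hypothesis gives $\Lambda-(x-b)\partial_b\Lambda=0$ for $2x/3<b<x$. In other words, $(x-b)\Lambda(x,b)$ does not depend on $b$ in this range.

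Letting $b\to x$ shows that $\Lambda$ vanishes on an open set, and hence everywhere. Since $qg>0$ and $(g,h)$ determines $(\lambda,q)$, uniqueness of Laplace transforms gives $\nu=0$. ∎

### A.5. Proof of Theorem 3.4

Keep the notation $\mu_q$ from A.3. We first estimate

$$
\ell(q)=\int_{\{a<\infty\}}\log(a/b)\,d\mu_q .
$$

The measure $\mu_q^{\rm im}$ has mass $q$. For the component $C$ of the origin in $G_{b,b}$, its tail is

$$
\mu_q^{\rm im}((b,\infty))=\phi_{b,b}(1,q)=\mathbb E\Big[\frac{1-(1-q)^{\#C}}{\#C}\Big].
$$

This lies between $qe^{-\omega b^d}$ and $q\,\mathbb P(\#C<\infty)$. By Lemma A.1, $\int|\log b|\,d\mu_q^{\rm im}=O(q)$, uniformly for $q\in(0,1]$.

When $f=1$ on a unit cube and $p\equiv q$, the set $X_n$ is a uniform sample of $(q+o(1))n$ points. Thus $\mu_q^V$ is $q$ times the dilation of $\mu_1^V=\mu_1^{\rm im}$ by the factor $q^{-1/d}$. It follows that $\ell$ is finite and that

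$$
\ell(q)=\frac qd\log\frac1q+O(q).
$$

In particular, $\ell$ is not a polynomial on $(0,\frac12)$. The functions $1,\ q^2,\ q,\ \ell(q),\ |q-\frac12|$ are therefore linearly independent on $(0,1)$. Choose $q_1,\dots,q_5\in(0,1)$ at which their evaluation matrix is invertible.

Now define five finite measures on $\mathbb R$:

- $\alpha_1^q=\delta_0$ and $\alpha_2^q=q^2\delta_0$;
- $\alpha_3^q$ is the image of $\mu_q^V$ under the logarithm;
- $\alpha_4^q$ has density $y\mapsto\mu_q^V((e^y,\infty))-\mu_q^{\rm im}((e^y,\infty))$;
- $\alpha_5^q=|q-\frac12|\,\delta_0$.

Their total masses are the five functions above, in order.

Finite signed measures on $\mathbb R$ form a commutative ring under convolution, and total mass is a ring homomorphism. Let $\nu_1,\dots,\nu_5$ be the cofactors of the last row of the matrix $(\alpha_i^{q_r})_{i,r}$ over this ring. Cofactor expansion gives

$$
\sum_r\alpha_i^{q_r}*\nu_r=0\quad(1\le i\le4),\qquad\sum_r|q_r-\tfrac12|\,\nu_r(\mathbb R)\ne0. \tag{7}
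$$

Transport $\nu_r$ to $(0,\infty)$ by $\lambda=e^{-dy}$, and put $\nu=\sum_r\nu_r\otimes\delta_{q_r}$. By (P2), changing the intensity from $1$ to $\lambda$ translates logarithmic lengths by $y$. So the convolutions in (7) describe mixtures with respect to $\nu$.

Write $\nu=\nu^+-\nu^-$, and extend $\Pi\mapsto\mu_\Pi$ linearly to finite measures. The four equations in (7) say the following about $\nu^+$ and $\nu^-$.

1. They have the same $\lambda$-marginal, and hence the same mass and the same $\mu^U$.
2. They give the same integral to $q^2$.
3. They have the same $\mu^V$, and hence give the same integral to $q$.
4. They have the same $\mu^V-\mu^{\rm im}$, and hence the same $\mu^{\rm im}$ and the same $\mu^{\rm cok}=\mu^U-\mu^{\rm im}$.

By the last relation in (7), they give different integrals to $|q-\frac12|$.

Add to both the same nonnegative multiple of $\delta_{(1,0)}$ or $\delta_{(1,1)}$, chosen so that the mean of $q$ becomes $1/2$, and normalize. By Section 2.2, the resulting probability measures are the profiles of two models on $\mathbb R^d$ with finitely valued selection rules. These models have all the required properties. ∎
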